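# Sharp Sample Bounds for Cost-Independent Discretizations of Anisotropic Shortest Paths in Convex Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Hespanha showed that polygons through a finite sample set can match, up to an error $\epsilon$, the cost of the best bounded-curvature path under a cost-weighting that depends on position and direction. We study how large the set must be for a convex body in $\mathbb R^n$, $n\ge2$, and weights that are bounded below by one and have bounded norm.

For Lipschitz weights, one explicit set of $O(\epsilon^{-(2n-1)})$ points suffices, and the curvature bound can be dropped. For weights of Hölder smoothness $s\in(1,2]$, $O(\epsilon^{-(2n-1)/s})$ points suffice to match paths of bounded curvature. Once the norm bound exceeds an absolute constant, both counts are optimal up to constant factors among all sets chosen independently of the weight.

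In the plane, adapting the set to a given Lipschitz weight reduces the worst-case count from order $\epsilon^{-3}$ to $\epsilon^{-2}$, up to logarithmic factors. The exponent $2$ is again optimal.

## 1 Introduction

Let $\mathcal R\subset\mathbb R^n$, $n\ge 2$, be compact and convex with nonempty interior. Convexity ensures that segments between sample points stay in $\mathcal R$. A *path* is a continuous, piecewise $C^2$, unit-speed curve $\rho:[0,T]\to\mathcal R$. Let $\mathcal B$ be the closed unit ball. Under a weight $\ell:\mathcal R\times\mathcal B\to[0,\infty)$, the cost of $\rho$ is
$$J[\rho]:=\int_0^T\ell(\rho(t),\dot\rho(t))\,dt .$$
We compare three infima of $J$ over paths from $x$ to $y$:

- $d(x,y)$, over all paths;
- $d^A(x,y)$, over $C^2$ paths with $|\ddot\rho|\le A$;
- $d_{\mathcal X}(x,y)$, over polygons whose intermediate vertices lie in a finite set $\mathcal X\subset\mathcal R$.

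Clearly $d\le d^A$ and $d\le d_{\mathcal X}$. Inequalities between these functions are always meant for all $x,y\in\mathcal R$.

**Problem 1 (Sample size).** Given $\epsilon>0$, find a smallest set $\mathcal X$ with $d_{\mathcal X}\le d^A+\epsilon$ or, more strongly, with $d_{\mathcal X}\le d+\epsilon$. □

The main theorem of Kim and Hespanha [12] provides, for continuously differentiable $\ell$, a finite set with $d_{\mathcal X}\le d^A+\epsilon$.¹ It does not bound the size of this set. Its proof uses a spacing of order $\epsilon^2$, hence order $\epsilon^{-2n}$ points. The same paper proposes sampling only the walls of cells ("honeycomb" sampling) and adapting the samples to $\ell$. It leaves non-conservative bounds for such schemes as future work.

To state such bounds, let $\|\ell\|_1$ be the larger of $\sup\ell$ and the Lipschitz constant of $\ell$. For $1<s\le2$, let $\|\ell\|_s$ be the larger of $\|\ell\|_1$ and the Hölder constant of $\nabla\ell$ with exponent $s-1$. Put
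$$\mathcal W_s(\Lambda):=\{\ell:\ \ell\ge1,\ \|\ell\|_s\le\Lambda\}.$$
No convexity in the direction variable is assumed, so nearly optimal paths may zigzag arbitrarily fast. Our results are as follows, with the lower bounds holding for $\Lambda\ge13$.

| Weights | $\mathcal X$ may depend on $\ell$ | Benchmark | Points sufficient | Points necessary |
|---|---|---|---|---|
| $\mathcal W_1(\Lambda)$ | no | $d$ or $d^A$ | $O(\epsilon^{-(2n-1)})$ | $\Omega(\epsilon^{-(2n-1)})$ |
| $\mathcal W_s(\Lambda)$, $1<s\le2$ | no | $d^A$ | $O(\epsilon^{-(2n-1)/s})$ | $\Omega(\epsilon^{-(2n-1)/s})$ |
| $\mathcal W_1(\Lambda)$, $n=2$ | yes | $d$ or $d^A$ | $O(\epsilon^{-2}\log^7\frac1\epsilon)$ | $\Omega(\epsilon^{-2})$ |

Section 2 reviews earlier results. Section 3 proves the first two rows and Section 4 the third. Section 5 draws a consequence for minimum-risk planning.

¹ The statement in [12] also includes $d^A\le d_{\mathcal X}$. We use $d\le d_{\mathcal X}$ instead, because a zigzagging polygon can be cheaper than every path of bounded curvature.

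## 2 Related work

The closest quantitative result we know is due to Borndörfer, Danecker and Weiser [6]. They treat planar flight in a $C^2$ wind field, show that minimizers have bounded curvature, and obtain error $O(l^2)$ from graphs with edge length $O(l)$ and vertex spacing of order $l^2$. This takes order $\epsilon^{-2}$ vertices. Theorem 1(b) lowers the count to $O(\epsilon^{-3/2})$ and covers general weights and dimensions.

Tsao, Solovey and Pavone [18] study roadmaps for Euclidean length among obstacles. For clearance $\delta$, they show that $O((\epsilon\delta)^{-n})$ samples suffice and $\Omega(\delta^{-n})$ are necessary. Their lower bound does not grow as $\epsilon\to0$. For piecewise constant weights, placing Steiner points on cell boundaries is classical [3, 9]. We know of no earlier matching lower bound for Problem 1.

Another approach discretizes the Hamilton–Jacobi–Bellman equation. The ordered upwind method converges with order $1/2$ in the mesh size [16], which corresponds to $\epsilon^{-2n}$ nodes. Under further regularity assumptions, a semi-Lagrangian scheme has order one and uses $\epsilon^{-n}$ nodes [2]. These schemes interpolate values, so our lower bounds do not apply to them.

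Several of our tools are borrowed. Sampling cell walls is the idea of [12]. The bookkeeping in Lemma 1 is related to the vector-balancing argument of Bárány and Grinberg [5] and to sum-up rounding in optimal control [15]. We also use randomized rounding [14], chaining [10] and randomly shifted grids [4]. The planar construction is in the spirit of Klein's subset spanner [13] and of the use of the unit-Monge property to compress planar distances [1, 8].

## 3 Discretization

Choose the origin and $r>0$ so that $\mathcal R$ contains the ball $2r\mathcal B$, and let $D$ be the diameter of $\mathcal R$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, on the mesh parameter $h$, or on the particular weight.

**Algorithm 1 (Cubic honeycomb).** Given $h$ with $1/h\in\mathbb N$, let $\mathcal X_h$ consist of the points of $\mathcal R\cap h^2\mathbb Z^n$ that have at least one coordinate in $h\mathbb Z$.

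There are $O(1/h)$ walls with $O(h^{-2(n-1)})$ points each, so $|\mathcal X_h|\le Ch^{-(2n-1)}$.

**Theorem 1.** *There are $C,h_0>0$, depending only on $\mathcal R$ in (a) and on $\mathcal R,A,s$ in (b), such that the following holds for $h\le h_0$. Let $\ell\ge0$ be Lipschitz and let $\rho$ be a path of length $T$.*

*(a) Some polygon $P$ with the endpoints of $\rho$, intermediate vertices in $\mathcal X_h$, and edges of length at most $Ch$ satisfies*
$$J[P]\le J[\rho]+C\|\ell\|_1\,h\,(T+1).$$
*In particular, $d\le d_{\mathcal X_h}\le d+C\Lambda^2h$ for every $\ell\in\mathcal W_1(\Lambda)$.*

*(b) If $1<s\le 2$, $\|\ell\|_s<\infty$, and $\rho$ is $C^2$ with $|\ddot\rho|\le A$, then some such polygon satisfies*
$$J[P]\le J[\rho]+C\|\ell\|_s\,h^s\,(T+1).$$
*In particular, $d_{\mathcal X_h}\le d^A+C\Lambda^2h^s$ for every $\ell\in\mathcal W_s(\Lambda)$.*

Part (a) also removes the curvature bound from the qualitative result of [12] when $\ell$ is allowed to vanish. Indeed, a finite net of endpoints yields $\epsilon$-optimal paths of uniformly bounded length.

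The next theorem shows that no placement of the points does better, even if edges of every length are allowed.

**Theorem 2.** *Let $1\le s\le2$ and $A>0$. There are $c,\epsilon_0>0$, depending only on $\mathcal R,A,s$, such that the following holds for $0<\epsilon\le\epsilon_0$. If $d_{\mathcal X}\le d^A+\epsilon$ for every $C^\infty$ weight in $\mathcal W_s(13)$, then*
$$|\mathcal X|\ge c\,\epsilon^{-(2n-1)/s}.$$

The proofs rest on three lemmas, which are proved in the Appendix. We write $J[p_0,\dots,p_k]$ for the cost of the polygon with these vertices, and $\operatorname{Var}_P$ for total variation along $P$. We put $m:=n-1$ and split vectors as $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^m$.

**Lemma 1.** *Let $h\le h_0$, let $\ell\ge0$ be Lipschitz, and let $\rho$ be a path of length $T$. There are points $p_0,\dots,p_K\in\mathcal X_h$, with $K\le C(T/h+1)$ and $|p_k-p_{k-1}|\le Ch$, and a nondecreasing map $k:[0,T]\to\{0,\dots,K\}$, such that for all $t\le t'$ in $[0,T]$,*
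$$|p_{k(t)}-\rho(t)|\le Ch,\qquad J[p_{k(t)},\dots,p_{k(t')}]\le J[\rho|_{[t,t']}]+C\|\ell\|_1h(T+1).$$
*The constants depend only on $\mathcal R$.*

**Lemma 2.** *There are $c,C,M_0$, depending only on $m$, with the following property. Let $M\ge M_0$ be an integer and let $\mathcal Y\subset\mathbb R\times\mathbb R^m$ have at most $cM^{2m+1}$ points. Then there is a smooth $f:\mathbb R\to\mathbb R^m$ with*
$$|f|\le CM^2,\qquad |f'|\le CM,\qquad |f''|\le C,$$
*such that every polygon $P=(t,y)$ from $(0,f(0))$ to $(M,f(M))$ with intermediate vertices in $\mathcal Y$ satisfies $\operatorname{Var}_P(y-f(t))>M/4$.*

**Lemma 3.** *Let $1\le s\le 2$, and let $F:\mathbb R\to\mathbb R^m$ be smooth with $|F'|,|F''|\le1$. There is $\ell\in\mathcal W_s(13)$, a uniform limit of $C^\infty$ members of that class, with the following property. Every curve $x_1\mapsto(x_1,a+F(x_1))$, $0\le x_1\le r$, that lies in $\mathcal R$ has cost $4r$. For $\epsilon\le1$, every path $P$ with the endpoints of such a curve and with $J[P]\le4r+2\epsilon$ satisfies*
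$$\operatorname{Var}_P(x_\perp-F(x_1))\le C_1\epsilon^{1/s},$$
*where $C_1$ depends only on $\mathcal R$ and $s$.*

*Proof of Theorem 1.* For (a), apply Lemma 1 with $t=0$ and $t'=T$, and attach the endpoints by two segments of length at most $Ch$.

For (b), let $\theta:=\sqrt n\,h^2/r$ and $\tilde\rho:=(1-\theta)\rho$. By convexity, $\mathcal R$ contains the ball of radius $2\sqrt n\,h^2$ about each point of $\tilde\rho$.

Put $\beta:=4\sqrt n$. At any time, some coordinate of $\dot\rho$ has modulus at least $1/\sqrt n$. For small $h$, that modulus stays at least $1/(2\sqrt n)$ for a further time $\beta h$, and $\theta\le 1/2$. Hence every subinterval of length $\beta h$ contains a *wall time*, at which some coordinate of $\tilde\rho$ lies in $h\mathbb Z$.

Set $\tau_0:=0$. While $T-\tau_{k-1}\ge(\beta+2)h$, choose a wall time $\tau_k\in[\tau_{k-1}+h,\tau_{k-1}+(\beta+1)h]$. Finish with $\tau_K:=T$. All gaps are at most $(\beta+2)h$, and all are at least $h$ unless $K=1$.

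Let $p_0:=\rho(0)$ and $p_K:=\rho(T)$. For $0<k<K$, round each coordinate of $\tilde\rho(\tau_k)$ randomly to an adjacent multiple of $h^2$, without bias and leaving exact multiples unchanged. This gives $p_k\in\mathcal X_h$ with $\mathbb Ep_k=\tilde\rho(\tau_k)$.

Let $P$ be the piecewise affine interpolant with $P(\tau_k)=p_k$, and let $u:=P-\rho$. We have $|u(\tau_k)|\le Ch^2$ and $u(0)=u(T)=0$. The curvature bound then gives $|u|\le Ch^2$ and $|\dot u|\le Ch$.

Define $\bar\ell(x,w):=|w|\,\ell(x,w/|w|)$, so that $J[P]=\int_0^T\bar\ell(P,\dot P)\,dt$. For $\frac12\le|w|\le2$, the gradient of $\bar\ell$ is bounded and $(s-1)$-Hölder, with constants $C\|\ell\|_s$. Expand $\bar\ell$ to first order about $(\rho,\dot\rho)$. On $[\tau_{k-1},\tau_k]$, replace $\nabla_w\bar\ell(\rho,\dot\rho)$ by its value $\pi_k$ at $\tau_k$. The Taylor remainder, the term linear in $u$, and this replacement each contribute at most $C\|\ell\|_sh^s$ per unit time. Thus
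$$J[P]-J[\rho]\le\sum_{k=1}^K\langle\pi_k,\,u(\tau_k)-u(\tau_{k-1})\rangle+C\|\ell\|_sh^sT. \tag{1}$$
The $\pi_k$ are not random, and $\mathbb Eu(\tau_k)=-\theta\rho(\tau_k)$ for $0<k<K$. The expected increments of $u$ are therefore $O(h^3)$, except for the first and last, which are $O(h^2)$. So the sum in (1) has expectation at most $C\|\ell\|_sh^2(T+1)$, and some outcome satisfies the claimed bound.

Finally, for $\ell\in\mathcal W_s(\Lambda)$ a straight segment costs at most $\Lambda D$. The infima defining $d$ and $d^A$ may thus be restricted to paths with $T\le\Lambda D$. This gives the two uniform statements. ∎

*Proof of Theorem 2.* For a constant $\alpha>0$ fixed below, set
$$M:=\big\lfloor \alpha r/(4C_1\epsilon^{1/s})\big\rfloor .$$
This exceeds $M_0$ when $\epsilon$ is small. Suppose that $|\mathcal X|\le cM^{2n-1}$, with $c$ from Lemma 2. Apply that lemma to the preimage of $\mathcal X$ under the linear map $(t,y)\mapsto(rt/M,\ \alpha ry/M^2)$, and put
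$$F(x_1):=\alpha rM^{-2}f(Mx_1/r).$$
Then $|F|\le C\alpha r$, $|F'|\le C\alpha$ and $|F''|\le C\alpha/r$. Fix $\alpha$, independently of $M$, so that these bounds are at most $r$, $1$ and $\min\{A,1\}$, respectively. The graph of $F$ over $[0,r]$ then lies in $\mathcal R$ and has curvature at most $A$.

Take the weight given by Lemma 3. Between the endpoints of the graph, $d^A\le4r$. By Lemma 2, every polygon through $\mathcal X$ with these endpoints has
$$\operatorname{Var}_P(x_\perp-F(x_1))>\frac{\alpha r}{4M}\ge C_1\epsilon^{1/s}.$$
Hence $d_{\mathcal X}\ge4r+2\epsilon$ for this pair of endpoints.

Since $\ell\ge1$, a uniform change of $\ell$ by at most $\delta$ multiplies every cost by a factor in $[1-\delta,1+\delta]$. Some $C^\infty$ weight in $\mathcal W_s(13)$ therefore violates $d_{\mathcal X}\le d^A+\epsilon$. This contradiction shows that $|\mathcal X|>cM^{2n-1}$. ∎

## 4 Cost-dependent sampling

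Theorem 2 concerns sets that are fixed before the weight is known. In the plane, knowing the weight allows almost all of the honeycomb to be discarded.

**Theorem 3.** *(a) Let $n=2$ and $\ell\in\mathcal W_1(\Lambda)$. For all sufficiently small $\epsilon$, there is a set $\mathcal X$ with*
$$d\le d_{\mathcal X}\le d+\epsilon,\qquad |\mathcal X|\le C\epsilon^{-2}\log^7(1/\epsilon).$$
*The constants depend only on $\mathcal R$ and $\Lambda$.*

*(b) For every $n\ge2$ and $A>0$, there is $\ell\in\mathcal W_1(13)$ such that, for all sufficiently small $\epsilon$, the inequality $d_{\mathcal X}\le d^A+\epsilon$ forces $|\mathcal X|\ge c\epsilon^{-n}$. The constants depend only on $\mathcal R$ and $A$.*

Part (a) bounds the size of the set, not the time needed to find it. It uses two more lemmas, also proved in the Appendix. In both, $n=2$, $\ell\in\mathcal W_1(\Lambda)$, $h$ is small, $\omega:=\log(1/h)$, and constants may depend on $\mathcal R$ and $\Lambda$.

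Let $\delta_j:=2^jh$ for $0\le j\le\bar\jmath$, where $\bar\jmath$ is the least index with $\delta_{\bar\jmath}\ge D$. Given a shift $\zeta\in[0,\delta_{\bar\jmath}]^2$, the *level-$j$ grid* is the union of the axis-parallel lines through $\zeta+\delta_j\mathbb Z^2$. A *level-$j$ cell* is the intersection of $\mathcal R$ with a closed square of this grid, provided that it has nonempty interior.

**Lemma 4.** *Let $\rho$ have cost within $h$ of the optimum for its endpoints, and let $\zeta$ be uniformly random. With probability at least $1/2$, the path $\rho$ splits into an initial and a final piece of length at most $Ch$, and at most $C\omega$ pieces in between. Each of the latter lies in a cell and has both ends on the boundary of that cell.*

**Lemma 5.** *Every level-$j$ cell $Q$ contains a family of paths, with lengths $T_\gamma\le C$ and*
$$\sum_\gamma(T_\gamma/h+1)\le C(\delta_j/h)^2\omega,$$
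*that has the following property. For every path $\sigma$ in $Q$ with ends on $\partial Q$, some concatenation of at most $C\omega$ subpaths of members of the family costs at most $J[\sigma]+Ch\omega$, and its ends are within $h$ of the respective ends of $\sigma$.*

*Proof of Theorem 3.* (a) Take an $h$-net of $\mathcal R$ with $O(h^{-2})$ points. For each ordered pair of net points, fix a path with cost within $h$ of the optimum. By Lemma 4 and a union bound over independent shifts, there are $O(\omega)$ shifts such that each of these paths splits as described for at least one of them.

Apply Lemma 5 to all cells of all these shifts. Apply Lemma 1 to every member of the resulting families, and let $\mathcal X\subset\mathcal X_h$ collect the points obtained. Each shift has $O(\omega)$ levels and $O(\delta_j^{-2})$ cells at level $j$. Therefore $|\mathcal X|\le Ch^{-2}\omega^3$.

Given $x,y$, take the fixed path between their nearest net points. It costs at most $d(x,y)+Ch$. Split it by Lemma 4, drop the two end pieces, and replace the others by Lemma 5. We obtain $O(\omega^2)$ subpaths of family members, with total cost at most $d(x,y)+Ch\omega^2$. The gaps between consecutive subpaths, and those at $x$ and $y$, have length $O(h)$.

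Replace each subpath by its polygon from Lemma 1 and close the gaps with segments. This adds $O(h)$ per subpath, so $d_{\mathcal X}\le d+Ch\omega^2$. Choosing $h$ to be a small constant times $\epsilon/\log^2(1/\epsilon)$ proves (a).

(b) Fix a unit vector $\nu\in\mathbb R^m$. For small $\alpha>0$, there is a smooth $F$ with $|F|\le r/2$, $|F'|\le1$, $|F''|\le\min\{A,1\}$, and $F(x_1)=\alpha x_1^2\nu$ on $[0,r]$. Take $\ell$ from Lemma 3 with $s=1$.

Choose at least $c\epsilon^{-m}$ vectors $a$ with $|a|\le r/2$ and mutual distances at least $3C_1\epsilon$. For each $a$, the hypothesis gives a polygon $P_a$ through $\mathcal X$ that joins the ends of the graph of $a+F$ and costs at most $4r+2\epsilon$. Along $P_a$, the offset $x_\perp-F(x_1)$ starts at $a$ and has variation at most $C_1\epsilon$. These polygons are therefore disjoint.

Divide the range $0\le x_1\le r$ into $M:=\lfloor\alpha r^2/(4C_1\epsilon)\rfloor$ equal slabs. If $P_a$ has no vertex in an open slab, it crosses that slab along one segment. The second difference of the offset at the ends and midpoint of this crossing has norm $\alpha r^2/(2M^2)$, so the crossing contributes at least that much variation. At most $M/2$ slabs can thus be free of vertices. Each $P_a$ uses at least $M/2$ points of $\mathcal X$, and (b) follows. ∎

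## 5 Minimum-risk path planning

In the model of [12], a group of $q$ aircraft follows one path $\rho$. Aircraft $i$ survives with probability $\exp(-J_i[\rho])$, where $J_i$ is the cost under a weight $\ell_i\ge0$. The honeycomb approximates all $q$ criteria at once, whatever the positions of the threats.

**Corollary 1.** *Suppose that $\|\ell_i\|_1\le\Lambda$ for $1\le i\le q$. For $h\le h_0$ and every path $\rho$ of length $T$, some polygon $P$ through $\mathcal X_h$ with the same endpoints satisfies*
$$\exp(-J_i[P])\ge \exp(-C\Lambda h(T+1))\,\exp(-J_i[\rho])\qquad\text{for all } i.$$
*The constants depend only on $\mathcal R$ and $q$.*

*Proof.* In the proof of Lemma 1, let the Carathéodory reduction preserve all $q$ integrals $\int\ell_i(p,v)\,d\mu$. This needs $n+q+1$ atoms, so take $\kappa=(n+q+1)b$ there. The estimate for $\Phi$ then holds for every $\ell_i$ with the same polygon. Attach the endpoints as in Theorem 1(a). ∎

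## 6 Conclusion

On convex bodies, the cubic honeycomb has the optimal order of size among cost-independent sample sets for the classes $\mathcal W_s(\Lambda)$, $\Lambda\ge13$. For Lipschitz weights it approximates the unrestricted optimum, and in the plane adaptation to the weight saves almost a factor $1/\epsilon$.

For cost-dependent sets, Lipschitz weights and $n\ge3$, our bounds leave the exponent between $n$ and $2n-1$. The lower bounds use anisotropic weights, so narrower classes, such as isotropic weights, may admit smaller sets.

## Appendix

*Proof of Lemma 1.* Let $\Lambda:=\|\ell\|_1$, $b:=1+\sqrt n$ and $\kappa:=(n+2)b$. Take $h$ so small that $\sqrt n\,h\le\frac12$ and $\theta:=\kappa h/r\le\frac12$.

For every point $p$ and unit vector $v$, there are a number $\lambda$ and a point $p'\in h^2\mathbb Z^n$ with a coordinate in $h\mathbb Z$ such that
$$h\le\lambda\le bh,\qquad|p+\lambda v-p'|\le\sqrt n\,h^2. \tag{2}$$
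To see this, pick $i$ with $|v_i|\ge1/\sqrt n$, choose $\lambda$ with $p_i+\lambda v_i\in h\mathbb Z$, and round the other coordinates.

Let $\tilde\rho:=(1-\theta)\rho$ and $\tilde J(t):=(1-\theta)\int_0^t\ell(\tilde\rho,\dot\rho)$. Then $|\tilde J(t)-J[\rho|_{[0,t]}]|\le C\Lambda hT$. Moreover, $\mathcal R$ contains the ball of radius $2\kappa h$ about each point of $\tilde\rho$.

We maintain a clock $t$, a current vertex $p$, and a positive measure $\mu$ on the unit sphere. The measure records motion that the polygon has yet to perform. The invariant is
$$\int v\,d\mu(v)=\tilde\rho(t)-p,\qquad \operatorname{mass}(\mu)\le\kappa h. \tag{3}$$
It implies $|p-\tilde\rho(t)|\le\kappa h$, and so $p\in\mathcal R$. Start at $t=0$ with a point $p_0\in\mathcal X_h$ within $\kappa h$ of $\tilde\rho(0)$, which exists by (2), and with a single atom satisfying (3). Then alternate two operations.

1. *Advance.* Increase $t$, adding to $\mu$ the image of $(1-\theta)\,dt$ under $\dot\rho$, until the mass reaches $\kappa h$ or $t=T$. If $t=T$, stop.
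2. *Step.* By Carathéodory's theorem in $\mathbb R^{n+1}$, replace $\mu$ by a measure with at most $n+2$ atoms that has the same mass, the same $\int v\,d\mu$, and the same $\int\ell(p,v)\,d\mu$. Some atom $v$ has mass at least $bh$. Take $\lambda,p'$ from (2) and put $w:=p+\lambda v-p'$. Remove mass $\lambda$ at $v$, add mass $|w|$ at $w/|w|$ if $w\neq0$, and make $p'$ the next vertex.

Both operations preserve (3), so all vertices lie in $\mathcal X_h$. Each step lowers the mass by at least $h/2$. There are thus $K\le2(T+\kappa h)/h$ steps.

Consider the quantity
$$\Phi:=J[p_0,\dots,p]+\int\ell(p,v)\,d\mu(v)-\tilde J(t).$$
Initially $|\Phi|\le\Lambda\kappa h$. An advance of duration $\tau$ changes $\Phi$ by at most $\Lambda\kappa h\tau$.

In a step, the new edge has length $\lambda+O(h^2)$ and direction $v+O(h)$, and it stays within $O(h)$ of $p$. Its cost is therefore $\lambda\ell(p,v)+O(\Lambda h^2)$, and the first term cancels against the mass removed. The new atom contributes $O(\Lambda h^2)$, as does replacing $p$ by $p'$ in the integral.

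Hence $|\Phi|\le C\Lambda h(T+1)$ throughout. Let $k(t)$ be the number of steps made at clock values at most $t$. Since the integral in $\Phi$ is at most $\Lambda\kappa h$,
$$\big|J[p_0,\dots,p_{k(t)}]-J[\rho|_{[0,t]}]\big|\le C\Lambda h(T+1).$$
Subtracting the estimates at $t$ and $t'$ gives the cost bound. The distance bound follows from (3) and $|\tilde\rho-\rho|\le\theta D$. ∎

*Proof of Lemma 2.* We choose $f$ at random, with independent displacements at many scales. We then show, one scale at a time, that an offset of small variation cannot steer the graph of $f$ onto a sparse set.

*Step 1: the random curve.* Put
$$B_j:=2^{5j},\qquad L_j:=2^{6j},\qquad H_j:=2^{7j}.$$
Let $j_0\ge5$ be a large integer depending only on $m$. Assume $M>L_{j_0}$, and let $j_1$ be the largest index with $L_{j_1}<M$.

Choose smooth functions $\chi_j:\mathbb R\to[0,1]$, supported in $[0,B_j]$ and equal to $1$ on the plateau $[2^{4j},B_j-2^{4j}]$, with $|\chi_j'|\le C2^{-4j}$ and $|\chi_j''|\le C2^{-8j}$. Let $z$ be uniform on $[0,M^2]^m$ and let each $\xi_{j,i}$ be uniform on $[0,H_j]^m$, all independent. With a fixed unit vector $\nu$, define
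$$f(t):=z+\sin^2(\pi t)\,\nu+\sum_{j=j_0}^{j_1}\ \sum_{0\le i<M/B_j}\xi_{j,i}\,\chi_j(t-iB_j).$$
Level $j$ contributes at most $C2^{7j}$, $C2^{3j}$ and $C2^{-j}$ to $|f|$, $|f'|$ and $|f''|$, respectively. Every outcome therefore satisfies the required bounds.

Call $k\in\{0,\dots,M-1\}$ *good* if $[k,k+1]$ lies in a translated plateau at every level. This notion is not random. Level $j$ excludes at most $2\cdot2^{4j}\lceil M/B_j\rceil\le4\cdot2^{-j}M$ indices, so at least $3M/4$ indices are good. Put
$$Z_k^j:=z+\sum_{l=j}^{j_1}\xi_{l,\lfloor k/B_l\rfloor},\qquad j_0\le j\le j_1+1.$$
For good $k$, we have $f(t)=Z_k^{j_0}+\sin^2(\pi t)\nu$ on $[k,k+1]$.

Suppose that every outcome admits a polygon as in the statement whose offset $e:=y-f(t)$ has variation at most $M/4$. It suffices to deduce that $|\mathcal Y|\ge c'M^{2m+1}$ for some $c'=c'(m)>0$.

*Step 2: many slabs contain a vertex.* Fix an outcome and such a polygon. Let $e_k$ be the offset at its first visit to $t=k$, so that $e_0=0$. Let $V_k$ be the variation of $e$ between the first visits to $t=k$ and $t=k+1$. Since $\sum V_k\le M/4$, at least $M/2$ good indices have $V_k<1$.

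For such a $k$, this portion of the polygon contains a crossing of the slab $k<t<k+1$. If the crossing were a single segment, the second difference of $e$ at $t=k,k+\frac12,k+1$ would have norm $2$, forcing $V_k\ge2$. So the crossing contains a vertex $(t,y)\in\mathcal Y$, and
$$k<t<k+1,\qquad|y-Z_k^{j_0}-e_k|\le2. \tag{4}$$

*Step 3: coarse versions of the offset.* For $j_0\le j\le j_1+1$ and $0\le k<M$, let $e_k^j$ be the vector $e_{L_j\lfloor k/L_j\rfloor}$ rounded to a nearest point of $\mathbb Z^m$, with a fixed rule for ties. Then $e^{j_1+1}\equiv0$. For large $j_0$,
$$\sum_{k}|e_k-e_k^j|\le L_jM/4+\sqrt m\,M\le L_jM. \tag{5}$$

Let $U_k$ be the union of the closed balls of radius $2+4L_{j_0}$ about the points $y$ for which $(t,y)\in\mathcal Y$ for some $t\in(k,k+1)$. These sets are not random, and
$$\sum_k\operatorname{vol}U_k\le C_0|\mathcal Y|,\qquad C_0=C_0(m,j_0).$$
By (5), at most $M/4$ indices have $|e_k-e_k^{j_0}|>4L_{j_0}$. Together with (4), this gives
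$$Z_k^{j_0}+e_k^{j_0}\in U_k\quad\text{for at least $M/4$ good indices }k. \tag{6}$$

For $j\le j_1$, let $\mathcal E_j$ be the set of sequences $(\eta_k)_{0\le k<M}$ in $\mathbb Z^m$ that start at $0$, depend only on $\lfloor k/L_j\rfloor$, and have variation at most $mM$ in the $1$-norm. The variation of $e^j$ in that norm is at most $\sqrt m\,M/4+m\lceil M/L_j\rceil$, so $e^j\in\mathcal E_j$.

A member of $\mathcal E_j$ is determined by its jumps. These form an integer vector of dimension at most $N:=m\lceil M/L_j\rceil$ and $1$-norm at most $mM$. Thus
$$|\mathcal E_j|\le2^N\binom{mM+N}{N}\le\big(6(1+L_j)\big)^N,\qquad\log|\mathcal E_j|\le CjM/L_j. \tag{7}$$
In (7) and in the rest of this proof, $C$ does not depend on $j_0$.

*Step 4: averaging out one level at a time.* Let $g_{j_0-1,k}$ be the indicator function of $U_k$. Define
$$g_{j,k}(w):=H_j^{-m}\int_{[0,H_j]^m}g_{j-1,k}(w+\xi)\,d\xi .$$
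The function $g_{j,k}$ takes values in $[0,1]$, has integral $\operatorname{vol}U_k$, and is $(\sqrt m/H_j)$-Lipschitz. Set
$$S_j:=\sum_{k\text{ good}}g_{j-1,k}(Z_k^j+e_k^j),$$
$$W_j:=\max_{\eta\in\mathcal E_j}\ \sum_{k\text{ good}}\Big[g_{j-1,k}(Z_k^j+\eta_k)-g_{j,k}(Z_k^{j+1}+\eta_k)\Big].$$
By (5) and the Lipschitz bound, for $j_0\le j\le j_1$,
$$S_j\le S_{j+1}+W_j+\frac{\sqrt m}{H_j}(L_j+L_{j+1})M\le S_{j+1}+W_j+C2^{-j}M .$$
By (6), $S_{j_0}\ge M/4$. Summing over $j$ gives
$$\frac M4\le\sum_kg_{j_1,k}(z)+\sum_{j=j_0}^{j_1}\big(W_j+C2^{-j}M\big). \tag{8}$$
This holds for every outcome and no longer involves the chosen polygon.

*Step 5: taking expectations.* Condition on $z$ and on the levels above $j$, and fix $\eta\in\mathcal E_j$. Group the terms of the sum defining $W_j$ by the value of $i=\lfloor k/B_j\rfloor$. There are at most $2M/B_j$ groups. Group $i$ depends only on $\xi_{j,i}$, has mean zero, and has modulus at most $B_j$.

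By Hoeffding's lemma [11], the sum is sub-Gaussian with variance proxy $2MB_j$. The expected maximum of $E$ sub-Gaussian variables with variance proxy $\sigma^2$ is at most $\sqrt{2\sigma^2\log E}$ [7, §2.5]. With (7), this yields
$$\mathbb EW_j\le\sqrt{4MB_j\log|\mathcal E_j|}\le CM\sqrt{j2^{-j}}.$$
Also, $\mathbb Eg_{j_1,k}(z)\le M^{-2m}\operatorname{vol}U_k$. Taking expectations in (8), we obtain
$$\frac M4\le\frac{C_0|\mathcal Y|}{M^{2m}}+CM\sum_{j\ge j_0}\sqrt{j2^{-j}}.$$
Fix $j_0$ so large that the last term is at most $M/8$. Then $|\mathcal Y|\ge M^{2m+1}/(8C_0)$, as required. ∎

*Proof of Lemma 3.* Let $\Gamma\subset\mathbb R^{2n}$ be the closed set of pairs $(x,v)$ in which $v$ is the unit vector along $(1,F'(x_1))$. Write $\varrho$ for the distance to $\Gamma$.

We use the regularized distance [17, Ch. VI, Theorem 2]. This is a function $\Delta$, smooth off $\Gamma$, such that
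$$c\varrho\le\Delta\le C\varrho,\qquad|\nabla\Delta|\le C,\qquad|\nabla^2\Delta|\le C/\varrho,$$
with constants depending only on the dimension.

It follows that $|\nabla\Delta^s|\le C\varrho^{s-1}$ and $|\nabla^2\Delta^s|\le C\varrho^{s-2}$ off $\Gamma$. For $s>1$, these bounds make $\nabla\Delta^s$, which vanishes on $\Gamma$, Hölder continuous with exponent $s-1$. Indeed, use the first bound for two points whose distance is at least half the larger of their values of $\varrho$, and the second bound otherwise. On $\mathbb R^n\times2\mathcal B$ we have $\varrho\le3$. So for a small $c_0=c_0(n,s)$, the function $c_0\Delta^s$ has $s$-norm at most $1/2$ there, also when $s=1$.

Let $\varphi(u):=1+4u^2$ for $u\le\frac12$ and $\varphi(u):=4u$ for $u\ge\frac12$. Then $\varphi(u)\ge\max\{1,4u\}$, and $\varphi$ has $s$-norm at most $12+8\delta$ on $[-1-\delta,1+\delta]$ for small $\delta\ge0$. Hence
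$$\ell(x,v):=\varphi(v_1)+c_0\Delta(x,v)^s$$
belongs to $\mathcal W_s(13)$, and so do its sufficiently fine mollifications.

Along each curve in the statement, $\Delta=0$ and $v_1\ge1/\sqrt2$. Its cost is therefore $\int4v_1=4r$.

A path $P$ with the same endpoints has $J[P]\ge4r+c_0\int\Delta(P,\dot P)^s$. If $J[P]\le4r+2\epsilon$, then its length is at most $4r+2$, and Hölder's inequality gives $\int\varrho(P,\dot P)\le C\epsilon^{1/s}$.

The derivative of $x_\perp-F(x_1)$ along $P$ is $G(P,\dot P)$, where $G(x,v):=v_\perp-v_1F'(x_1)$. The function $G$ vanishes on $\Gamma$ and is $3$-Lipschitz on $\mathbb R^n\times\mathcal B$. Thus $|G|\le3\varrho$ there, which proves the bound on the variation. ∎

*Proof of Lemma 4.* Every subpath of $\rho$ has cost within $h$ of the optimum for its own endpoints. Since $1\le\ell\le\Lambda$, a subpath whose ends are at distance at most $2\delta_j$ has length at most $3\Lambda\delta_j$.

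By the area formula applied to the two coordinates, a fixed subpath of length $\tau$ visits the level-$j$ grid at most $2\tau/\delta_j$ times in expectation. In particular, the number of visits is almost surely finite.

If $\rho$ misses the level-$0$ grid, its length is at most $3\Lambda h$ and we are done. Otherwise, let $j^*$ be the highest level that it visits. For $j\le j^*$, let $t_j$ and $t_j'$ be its first and last visits to level $j$. The grids are nested, so
$$t_0\le\dots\le t_{j^*}\le t'_{j^*}\le\dots\le t'_0 .$$
For $j<j^*$, cut $[t_j,t_{j+1}]$ and $[t'_{j+1},t'_j]$ at all visits to level $j$. Cut $[t_{j^*},t'_{j^*}]$ at all visits to level $j^*$. Each resulting piece lies in a cell and has both ends on its boundary. The remaining pieces, on $[0,t_0]$ and $[t_0',T]$, lie in level-$0$ squares and have length at most $3\Lambda h$.

For $j<j^*$, the restrictions of $\rho$ to $[0,t_{j+1}]$ and $[t'_{j+1},T]$ each lie in a level-$(j+1)$ square, so each has length at most $6\Lambda\delta_j$. Likewise $T\le6\Lambda\delta_{j^*}$, because either $\rho$ lies in a level-$(j^*+1)$ square or $\delta_{j^*}\ge D$.

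All cuts made at level $j$ are therefore within time $6\Lambda\delta_j$ of an end of $[0,T]$. Their expected number is at most $24\Lambda$. Summing over the $O(\omega)$ levels and applying Markov's inequality completes the proof. ∎

*Proof of Lemma 5.* The convex set $Q$ has perimeter at most $4\delta_j$. Place $p$ equally spaced *portals* on $\partial Q$, where $p$ is a power of two with $4\delta_j/h\le p<8\delta_j/h$. Each boundary point is within $h$ of two portals. At an extra cost of $2\Lambda h$, we may thus assume that $\sigma$ joins two distinct portals.

Bisect the cyclic list of portals repeatedly. Any two distinct portals lie in two sibling arcs of this subdivision. We build a family for each ordered pair of sibling arcs. Suppose that each arc has $q$ portals, and number them so that their cyclic order is $a_1,\dots,a_q,z_q,\dots,z_1$. Let $d_{ik}$ be the infimum of the costs of paths in $Q$ from $a_i$ to $z_k$.

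If $i\le i'$ and $k'\le k$, every path in $Q$ from $a_i$ to $z_k$ meets every path in $Q$ from $a_{i'}$ to $z_{k'}$. Exchanging their tails at a common point gives the Monge inequality
$$\mu([i,i']\times[k',k]):=d_{ik}+d_{i'k'}-d_{ik'}-d_{i'k}\ge0 .$$
The function $\mu$ is additive when a rectangle is split along an index, so it is monotone under inclusion. By the triangle inequality and convexity of $Q$, the displayed value is at most $2\Lambda h(i'-i)$.

To each dyadic interval $I\subset\{1,\dots,q\}$ we assign a set $Z(I)$ of target indices. For the full interval, $Z(I):=\{1,\dots,q\}$. Otherwise, let $I^+$ be the parent of $I$, and let $Z(I)$ consist of the largest element of each nonempty level set of the nondecreasing function
$$k\mapsto\lfloor\mu(I^+\times[1,k])/h\rfloor .$$
In both cases $|Z(I)|\le4\Lambda|I|+1$. Write $k_I$ for the least element of $Z(I)$ that is at least $k$. Whenever $I$ has a parent,
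$$\mu(I^+\times[k,k_I])\le h. \tag{9}$$

For each $I$ and each $k\in Z(I)$, put into the family a path in $Q$ from $a_{\max I}$ to $z_k$ with cost within $h$ of the infimum. This gives $O(q\omega)$ paths, each of length $O(qh)$. There are $p/q$ ordered pairs of sibling arcs of size $q$. Summing over the powers of two $q<p$, we get
$$\sum_\gamma(T_\gamma/h+1)\le C\sum_q\frac pq\,q^2\omega\le Cp^2\omega .$$

It remains to join $a_i$ to $z_k$. Let $\{i\}=I_0\subset I_1\subset\cdots$ be the dyadic intervals containing $i$. We claim that, for each $l$, there are an index $k^*\in[k,k_{I_l}]$ and a path from $a_i$ to $z_{k^*}$ that consists of at most $l+1$ subpaths of family members and costs at most $d_{ik^*}+(2l+1)h$.

For $l=0$, use the family member from $a_i$ to $z_{k_{I_0}}$. For the induction step, let $i':=\max I_{l+1}$ and $k':=k_{I_{l+1}}$. If $k'\ge k^*$, keep the current path. Otherwise the current path meets the family member from $a_{i'}$ to $z_{k'}$, and we switch to that member at a common point.

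The two discarded portions form a path from $a_{i'}$ to $z_{k^*}$. The new path therefore costs at most
$$d_{ik^*}+d_{i'k'}-d_{i'k^*}+(2l+2)h=d_{ik'}+\mu([i,i']\times[k',k^*])+(2l+2)h .$$
The rectangle here is contained in $I_{l+1}\times[k,k_{I_l}]$, so (9) bounds the middle term by $h$. This proves the claim, with $k'$ as the new $k^*$.

At $l=\log_2q$ we have $k_{I_l}=k$. The path then ends at $z_k$, has $O(\omega)$ pieces, and costs at most $d_{ik}+Ch\omega$. ∎
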